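# Surplus Factors in Spatiotemporal Causal Inference: How Interference Limits the Fitted Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor confounding models adjust for unmeasured confounders in panel data, and in practice they are fitted with more factors than are thought necessary. We ask how many surplus factors a Bayesian analysis can afford, and how this number depends on the interference network. When effects are site-specific, one surplus factor makes every direct and spillover effect unidentified. We show that the posterior nevertheless contracts at the parametric rate until the fitted rank is almost twice the number of sites $N$. For Gaussian panels with linear effects and few true confounders, we locate the transition to within the maximum degree for every network, and exactly for acyclic and clustered networks. The largest rank that preserves the parametric rate is $2N-4$ without interference and $2N-(4-2\sqrt2)s+O(1)$ under full interference within clusters of size $s$. Without interference, contraction becomes logarithmic at rank $2N-3$, and consistency first fails at rank $2N-2$.

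## 1 Introduction

Wu and Franks (2025) study panels in which a few latent factors confound the exposures and outcomes at many sites. Building on work with multiple treatments and outcomes (Kang et al., 2023), they show that limited interference identifies heterogeneous causal effects, and they estimate these effects with a Bayesian factor model. The number of confounders is unknown. Their simulations indicate that fitting too few factors is harmful and that fitting too many is mostly harmless, so they also report fits with up to twice the selected rank. Their identification theorem requires loading matrices of full column rank and does not cover an over-specified fit.

There are reasons to doubt that over-specification is safe. A surplus factor can absorb the noise of a single variable (Reiersøl, 1950; Frühwirth-Schnatter et al., 2023). Rissanen and Marttinen (2021) observed numerically that a redundant latent dimension can change a causal estimate without changing the fit. Moreover, the posterior of a partially identified parameter usually remains spread over the identified set (Moon and Schorfheide, 2012; Zheng et al., 2022).

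Positive results exist for other models. Moon and Weidner (2015) show that surplus factors do not change the limiting distribution of the estimator of Bai (2009), for a common slope and with both panel dimensions growing. Rousseau and Mengersen (2011) show that suitable priors empty the surplus components of a mixture. The closest work is that of Drton et al. (2025), who use the singular learning theory of Watanabe (2009) to find the order of the marginal likelihood in overfitted factor analysis. They treat generic covariance matrices and fitted ranks up to the Ledermann bound, at which the parameters exhaust the second moments. Their model has no causal effects and no network.

### 1.1 Contribution

We determine where the posterior of the causal effects concentrates when the rank is over-specified. The number of sites is fixed, the effects are heterogeneous, and the fitted rank may exceed the Ledermann bound.

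Theorem 1 bounds the critical rank from both sides for an arbitrary network. Theorem 2 gives it exactly for acyclic and clustered networks, in terms of a graph exponent computed in Proposition 2. Theorem 3 gives the exact order of the posterior tails through the transition when there is no interference.

## 2 Problem Setup

We observe exposures $D_t\in\mathbb R^N$ and outcomes $Y_t\in\mathbb R^N$ for $t=1,\dots,T$. The outcome at site $i$ may depend on the exposures in a known neighborhood $\mathcal N_i\ni i$. Put $n=2N$ and $E=\{(i,j):j\in\mathcal N_i\}$.

The *interference graph* $G$ is the bipartite graph on the $n$ observed variables that joins outcome $i$ to exposure $j$ when $(i,j)\in E$. Its maximum degree is $\Delta$, so $\Delta=1$ means no interference. We write $\|\cdot\|$ for the operator norm.

**Assumption 1 (Factor confounding).** The periods are independent, and

$$D_t=BU_t+\xi_t,\qquad Y_t=AD_t+\Gamma U_t+\zeta_t. \tag{1}$$

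Here $A_{ij}=0$ for $(i,j)\notin E$. The vectors $U_t,\xi_t,\zeta_t$ are independent and centered Gaussian, with covariances $I,\Lambda_D,\Lambda_Y$, and $\Lambda=\operatorname{diag}(\Lambda_D,\Lambda_Y)$ is diagonal.

This is the model of Wu and Franks with linear effects and no covariates. Our $\Gamma$ is their $\Gamma\Sigma_{U\mid D}^{-1/2}$. The diagonal of $A$ contains the direct effects, and its other entries are the spillover effects. The covariance of $(D_t,Y_t)$ is

$$\Sigma=F_A(LL^\top+\Lambda)F_A^\top,\qquad F_A=\begin{pmatrix}I&0\\A&I\end{pmatrix},\qquad L=\begin{pmatrix}B\\ \Gamma\end{pmatrix}.$$

True values carry the subscript $0$.

**Assumption 2 (Shared confounders).** The data are generated with $M\ge1$ factors, and any $M$ rows of $B_0$ are linearly independent.

No condition is imposed on $\Gamma_0$ or on the values of the effects.

**Assumption 3 (Fitted model).** The analyst fits (1) with $m\ge M$ factors. The prior has a continuous, positive density on the set of $(A,\Lambda,L)$ with $A\in\mathbb R^E$, $L\in\mathbb R^{n\times m}$ and $\Lambda\succeq\lambda_{\min}I$. The floor satisfies $\Lambda_0\succ\lambda_{\min}I\succ0$.

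Let $\Pi_T$ be the posterior. All limits are taken as $T\to\infty$ with everything else fixed. We say that the posterior *contracts at the parametric rate* if

$$\Pi_T\big(\|A-A_0\|>x_T/\sqrt T\big)\to0$$

in probability whenever $x_T\to\infty$. We say that it *misses the parametric rate* if $\Pi_T(\|A-A_0\|\le x/\sqrt T)\to0$ in probability for every fixed $x$. Throughout,

$$\alpha=\frac{2N+1-m}{2},\qquad J=\Big\lfloor\frac{N-2M}{\Delta}\Big\rfloor,$$

and we assume $J\ge1$.

## 3 Surplus Factors

We first show that a surplus factor removes identification. We then introduce the graph exponent and state the results on the posterior. All proofs are in Appendix A.

### 3.1 Loss of Identification

**Proposition 1 (One surplus factor).** Let $m>M$ and $(i,j)\in E$. For every $h\in\mathbb R$, the distribution of the data is reproduced by a model (1) with $m$ factors, positive noise variances and $A=A_0+he_ie_j^\top$. For $h$ near zero, this model respects the variance floor.

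The surplus factor acts as a confounder of exposure $j$ and outcome $i$ alone. The likelihood is therefore constant along a curve on which the effect changes, and any contraction of the posterior has to come from integration over the loadings.

### 3.2 An Exponent of the Interference Graph

For a graph $H$, let $\mathcal S_H$ be the space of real symmetric matrices supported on the diagonal and the edges of $H$. Define

$$\mathcal I_H(\beta)=\int_{\Omega\in\mathcal S_H,\ \Omega\succeq I}(\det\Omega)^{-\beta}\,d\Omega .$$

Up to the form of the cutoff, this is the normalizing constant of the $H$-inverse Wishart distribution of Silva and Ghahramani (2009). Khare and Rajaratnam (2011) study such integrals for decomposable graphs.

The volume of a semialgebraic family of bounded sets is a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte et al., 2000). Hence the volume of $\{\Omega\in\mathcal S_H:\Omega\succeq I,\ \det\Omega\le x\}$ is asymptotic to $cx^{a(H)}(\log x)^k$ for some $c>0$, some number $a(H)$ and some integer $k\ge0$. It follows that

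$$\mathcal I_H(\beta)<\infty\iff\beta>a(H).$$

We call the network *$s$-clustered* if the sites can be partitioned into clusters of size at most $s$ with no interference between clusters.

**Proposition 2 (Values of the exponent).**

1. For every network, $\max\{2,1+\Delta/2\}\le a(G)\le\Delta+1$.
2. If $G$ is a forest, then $a(G)=\max\{2,1+\Delta/2\}$.
3. If each $\mathcal N_i$ is the whole cluster of site $i$, and the largest cluster has size $s$, then

$$a(G)=a_s:=\max_{c=0,\dots,s}\frac{s^2+2s-c(c+1)/2}{2s-c}=(2-\sqrt2)s+O(1).$$

### 3.3 Posterior Contraction under Interference

**Theorem 1.** Suppose Assumptions 1–3 hold.

1. If $(\alpha-\Delta-1)J>2M(\Delta+1)$, the posterior contracts at the parametric rate. In particular, if $J>4M(\Delta+1)$, it does so for every $m$ with $M\le m\le2N-2\Delta-2$.
2. If $J>4M$ and $m\ge2N-1-\max\{\Delta,2\}$, the posterior misses the parametric rate.

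When $J>4M(\Delta+1)$, at most $\Delta$ ranks are left undecided. The next theorem closes this gap for two classes of networks.

**Theorem 2.** Suppose Assumptions 1–3 hold, together with one of the following conditions:

- $G$ is a forest and $J>4M(\Delta+1)$;
- the network is $s$-clustered and $N\ge N_0(M,s)$, where $N_0$ depends only on $M$ and $s$.

Then the posterior contracts at the parametric rate if

$$m<2N+1-2a(G),$$

and misses that rate otherwise.

The threshold does not depend on the number of true confounders. It results from a balance of two volumes. The data determine $\Sigma$ to precision $\varepsilon=T^{-1/2}$. A surplus factor of variance $r\gg\varepsilon$ must be placed accurately to escape detection, which reduces the volume of compatible loadings by a factor $(r/\varepsilon)^{\alpha}$. It also frees the effects and noise variances to move, which increases their volume by a factor of up to $(r/\varepsilon)^{a(G)}$. The posterior keeps the surplus factors small when $\alpha>a(G)$.

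In the contracting cases, the proof also shows that the marginal likelihood divided by the true likelihood has order $T^{-\nu/2}$ in probability, where

$$\nu=\frac{nm}{2}+M\alpha+n+|E|. \tag{2}$$

Setting $|E|=0$ in $\nu/2$ gives the learning coefficient of Drton et al. (2025, Theorem 1.1).

### 3.4 The Transition without Interference

We write $\asymp_P$ when the ratio of the two sides and its reciprocal are both bounded in probability.

**Theorem 3.** Suppose Assumptions 1–3 hold, $\Delta=1$ and $N\ge7M$. There is $r_0>0$ such that, for each site $i$ and uniformly over $T^{-1/2}\le r\le r_0$,

$$\Pi_T\big(|A_{ii}-A_{0,ii}|>r\big)\asymp_P
\begin{cases}
(r\sqrt T)^{-(2N-m-3)/2},& M<m\le2N-4,\\[2pt]
\log(1/r)/\log T,& m=2N-3,\\[2pt]
1,& m=2N-2.
\end{cases}$$

One surplus factor already gives the posterior polynomial tails, and each further factor lowers the tail index by $1/2$. At rank $2N-3$ the posterior is consistent but contracts at no polynomial rate. At rank $2N-2$ it is inconsistent.

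## 4 Examples

The table lists the thresholds of Theorem 2.

| Interference | $a(G)$ | Largest rank with the parametric rate |
|---|---|---|
| None | $2$ | $2N-4$ |
| $\mathcal N_i=\{i-1,i\}$ along a line | $2$ | $2N-4$ |
| Forest with $\Delta\ge2$ | $1+\Delta/2$ | $2N-\Delta-2$ |
| Full clusters of size 2 | $5/2$ | $2N-5$ |
| Full clusters of size 3 | $3$ | $2N-6$ |
| Full clusters of size 10 | $92/13$ | $2N-14$ |

The second and fourth rows both have $\Delta=2$, so the degree alone does not determine the threshold.

The results also apply when sites are the replicates and periods are the coordinates. The second row then describes a one-period carryover effect. The birth weight study of Wu and Franks uses this orientation, with seven periods and three fitted factors. For these dimensions and no interference, the condition in Theorem 1(1) holds in both over-specified cases, $M=1$ and $M=2$.

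## 5 Discussion

These results support generous choices of rank when all confounding is shared across sites. They also show that stability across fitted ranks is not evidence that all confounding is shared. Suppose the data come from one of the models in Proposition 1, which contain a real local confounder. The data have the same distribution as before, so in the range of Theorem 1(1) the posterior contracts to $A_0$, which is now the wrong value. This happens even when the fitted rank equals the actual number of confounders, $M+1$. Local confounding therefore requires a separate sensitivity analysis.

We have not determined the exact threshold for general networks such as lattices, or the frequentist coverage of credible intervals. Our proofs do not cover nonlinear effects, effects constrained to be equal across sites, or priors that set loadings exactly to zero.

## Appendix A: Proofs

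The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on the model, the truth, the prior and fixed exponents. They do not depend on $T,\varepsilon,r$ or $\tau$. For a real symmetric matrix $X$ with eigenvalues $x_a$, put

$$\langle X\rangle=\prod_a(1+|x_a|)\asymp|\det(X+\mathrm iI)|.$$

### Proof of Proposition 1

Put $F=F_{-he_ie_j^\top}$. The true covariance of $(D_t,Y_t-AD_t)$ is $(FL_0)(FL_0)^\top+F\Lambda_0F^\top$. The second term is diagonal apart from a positive definite $2\times2$ block on exposure $j$ and outcome $i$. Let this block have standard deviations $\sigma_1,\sigma_2$ and correlation $\rho$. It equals

$$\ell\ell^\top+(1-|\rho|)\operatorname{diag}(\sigma_1^2,\sigma_2^2),\qquad \ell=|\rho|^{1/2}(\sigma_1,\operatorname{sign}(\rho)\sigma_2)^\top.$$

Append $\ell$, padded with zeros, to $FL_0$ as one more column. The new noise variances are positive and tend to $\Lambda_0$ as $h\to0$. ∎

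### Integrals over sparse matrices

For $\tau\ge1$, let $\mathcal K(\tau)$ be the set of $X\in\mathcal S_G$ that satisfy $X\succeq-\tau I$ and have at most $M$ eigenvalues below $-1$. Call a pair $(\alpha_0,\kappa)$ *admissible* if

$$\int_{\mathcal K(\tau)}\langle X\rangle^{-\beta}\,dX\lesssim\tau^\kappa\qquad\text{for every }\beta>\alpha_0 .$$

The substitution $\Omega=X+2I$ gives

$$\int_{X\in\mathcal S_H,\ X\succeq-I}\langle X\rangle^{-\beta}\,dX\asymp\mathcal I_H(\beta), \tag{3}$$

so every admissible pair has $\alpha_0\ge a(G)$.

**Lemma 1.** The following pairs are admissible:

1. $(\Delta+1,\,0)$ for every network;
2. $(\max\{2,1+\Delta/2\},\,0)$ if $G$ is a forest;
3. $(a(G),\,M(s^2+2s))$ if the network is $s$-clustered.

*Proof.* **Step 1 (General networks).** Let $\beta>\Delta+1$. We show by induction on the number of vertices that $\int_{\mathcal S_G}|\det(Z_0+X)|^{-\beta}dX$ is bounded uniformly over complex symmetric $Z_0$ with $\operatorname{Im}Z_0\succeq I$.

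Put $Z=Z_0+X$ and $\rho=\max_{u,v}|Z_{uv}|\ge1$. We pivot as in Bunch and Parlett (1971). If some $|Z_{uu}|\ge\rho/2$, take $Q=\{u\}$. Otherwise take $Q=\{u,v\}$ with $|Z_{uv}|=\rho$. In both cases $|\det Z_{QQ}|\ge(\rho/2)^{|Q|}$.

The rows in $Q$ contain at most $(\Delta+1)|Q|$ free entries. When $2^k\le\rho<2^{k+1}$, each lies in a fixed interval of length $2^{k+2}$. Given these entries, the Schur complement of $Z_{QQ}$ has the form $Z'=Z_0'+X'$, with $Z_0'$ fixed and $X'\in\mathcal S_{G-Q}$.

We have $\operatorname{Im}Z_0'\succeq I$. Indeed, extend a vector $x$ to $\tilde x$ so that $(Z\tilde x)_Q=0$. Then $\operatorname{Im}(x^*Z'x)=\operatorname{Im}(\tilde x^*Z\tilde x)\ge|x|^2$. By induction, the integral is at most a constant times $\sum_Q\sum_{k\ge0}2^{k|Q|(\Delta+1-\beta)}$, which is finite.

**Step 2 (Forests).** Root each tree and eliminate children before their parents. Then $\det(X+\mathrm iI)=\prod_vz_v$, where

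$$z_v=X_{vv}+\mathrm i-\sum_{u\text{ child of }v}X_{uv}^2/z_u .$$

Write $y_v=\operatorname{Im}z_v$. For a vertex $u$ with parent $v$, put $q_u=X_{uv}\sqrt{y_u}/|z_u|$, so that $y_v=1+\sum_{u\text{ child of }v}q_u^2$.

The change of variables from $X$ to $(\operatorname{Re}z,q)$ is triangular. The new integrand has a factor $|z_v|^{1-\beta}y_v^{-1/2}$ for each non-root and a factor $|z_v|^{-\beta}$ for each root. For $\beta>2$, integrating over $\operatorname{Re}z_v$ leaves constant multiples of $y_v^{3/2-\beta}$ and $y_v^{1-\beta}$, respectively. The remaining integral is a product of integrals over $\mathbb R^{\deg v-1}$ for non-roots and $\mathbb R^{\deg v}$ for roots. Each converges when $\beta>1+\deg(v)/2$.

**Step 3 (Clusters).** Matrices in $\mathcal S_G$ are block diagonal, and $a(G)$ is the largest exponent of a block. For $X\in\mathcal K(\tau)$, all but at most $M$ blocks are $\succeq-I$, and each of these contributes a finite factor by (3). An exceptional block has at most $s^2+2s$ free entries. Rescaling it by $\tau$ and using $\langle\tau X\rangle\ge\langle X\rangle$ shows that it contributes $O(\tau^{s^2+2s})$. ∎

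### Proof of Proposition 2

**Step 1 (Subgraphs).** If $H\subseteq G$, then $a(H)\le a(G)$. To see this, take $\Omega_H\succeq2I$ in $\mathcal S_H$, the other diagonal entries in $[2,3]$, and the other edge entries in $[-1/n,1/n]$. The resulting matrix satisfies $\Omega\succeq I$ and $\det\Omega\asymp\det\Omega_H$.

**Step 2 (Correlation coordinates).** Let $K$ be the correlation matrix of $\Omega\in\mathcal S_H$, so that $d\Omega=dK\prod_u\Omega_{uu}^{\deg(u)/2}d\Omega_{uu}$. The condition $\Omega\succeq I$ implies $\Omega_{uu}\ge(K^{-1})_{uu}$ for all $u$. Conversely, it holds when $\Omega_{uu}\ge n(K^{-1})_{uu}$ for all $u$, since then $\operatorname{tr}\Omega^{-1}\le1$.

Put $b_u=\beta-1-\deg(u)/2$. Integration over the diagonal shows that $\mathcal I_H(\beta)=\infty$ unless every $b_u>0$, and that in this case

$$\mathcal I_H(\beta)\asymp\int(\det K)^{-\beta}\prod_u\big((K^{-1})_{uu}\big)^{-b_u}\,dK .$$

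In particular, $a(H)\ge1+\max_u\deg(u)/2$.

Now let $H$ be the complete bipartite graph with $s$ vertices on each side, and let $b=\beta-1-s/2>0$. The off-diagonal block of $K$ is an arbitrary $s\times s$ matrix with singular values $1>\sigma_1\ge\dots\ge\sigma_s$. Put $\eta_k=1-\sigma_k^2\asymp1-\sigma_k$. The singular value decomposition gives

$$\mathcal I_H(\beta)\asymp\int h(\eta)^2\prod_k\eta_k^{-\beta}\prod_{k<l}(\eta_l-\eta_k)\,d\sigma,\qquad
h(\eta)=\mathbb E\prod_{u=1}^s\Big(\sum_k\frac{O_{uk}^2}{\eta_k}\Big)^{-b}, \tag{4}$$

where $O$ is a Haar orthogonal matrix.

**Step 3 (Divergence).** We have $h(\eta)\ge\eta_1^{sb}$. Fix $1\le c\le s$. Restrict (4) to a region in which $\eta_1,\dots,\eta_c$ and their gaps have order $\delta$, while the other $\eta_k$ and their gaps have order one. This region contributes at least a constant times

$$\delta^{\,2sb-\beta c+c(c+1)/2}.$$

The regions are disjoint along a suitable geometric sequence $\delta\to0$, so (4) diverges if the exponent is nonpositive. Together with the requirement $b>0$, which corresponds to $c=0$, this gives $a(H)\ge a_s$.

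In particular, a single edge has exponent at least $a_1=2$. Parts 1 and 2 now follow from Steps 1 and 2 and Lemma 1.

**Step 4 (Convergence).** The case $s=1$ is covered by part 2, so let $s\ge2$. For $0\le c\le s$,

$$(s+1)(2s-c)-\big(s^2+2s-c(c+1)/2\big)=s(s-c)+c(c-1)/2>0 .$$

Thus $a_s<s+1$. By monotonicity in $\beta$, it suffices to treat $a_s<\beta<s+1$.

Write a standard Gaussian matrix as $g=O\Upsilon$, with $\Upsilon$ upper triangular and independent of $O$. The $\eta_k$ are increasing, so on the event $\|\Upsilon\|\le1$, which has positive probability,

$$g_{uk}^2/\eta_k\le\sum_lO_{ul}^2/\eta_l\qquad\text{for all }u,k.$$

The right side is also at least one. Hence, for weights $\gamma_k\in[0,1/2)$ with sum at most $b$,

$$h(\eta)\lesssim\mathbb E\prod_{u,k}(\eta_k/g_{uk}^2)^{\gamma_k}\lesssim\prod_k\eta_k^{s\gamma_k}.$$

Choose the weights so that $\gamma_1+\dots+\gamma_c$ is arbitrarily close to $\min\{b,c/2\}$ for every $c$. The integrand in (4) is then at most a constant times $\prod_k\eta_k^{e_k-1}$, where $e_k=k-\beta+2s\gamma_k$.

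This is integrable over the ordered region if every partial sum $e_1+\dots+e_c$ is positive. These sums are arbitrarily close to

$$c(c+1)/2-\beta c+\min\{2sb,\,sc\},$$

which is positive because $a_s<\beta<s+1$. Therefore $a(H)=a_s$, and Step 1 handles the smaller clusters. The asymptotic formula follows because $(1-x^2/2)/(2-x)$ has maximum $2-\sqrt2$ on $[0,1]$. ∎

### From posterior probabilities to volumes

Replacing $Y_t$ by $Y_t-A_0D_t$, we may assume $A_0=0$. Write $\theta=(A,\Lambda)$, which has dimension $d=n+|E|$. As in Watanabe (2009), we study the prior mass near the true distribution. For a set $S$ of values of $\theta$ and for $\varepsilon\le1$, let $V(\varepsilon,S)$ be the prior probability that $\theta\in S$ and $\|\Sigma-\Sigma_0\|\le\varepsilon$. We omit $S$ when it is unrestricted.

**Lemma 2.** Let $\varepsilon=T^{-1/2}$, let $\widehat\Sigma$ be the sample second moment matrix, and fix $C_0$. Let $Z_T(S)$ be the integral over $\{\theta\in S\}$, against the prior, of the likelihood divided by the true likelihood. For large $T$, on the event $\|\widehat\Sigma-\Sigma_0\|\le C_0\varepsilon$ and uniformly in $S$,

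$$V(\varepsilon,S)\lesssim Z_T(S)\lesssim e^{-cT}+\sum_{k\ge0:\ 2^k\varepsilon\le1}e^{-c4^k}V(2^k\varepsilon,S).$$

*Proof.* The likelihood ratio is $\exp\{-\frac T2(q(\Sigma)-q(\Sigma_0))\}$, where $q(\Sigma)=\operatorname{tr}(\Sigma^{-1}\widehat\Sigma)-\log\det(\Sigma^{-1}\widehat\Sigma)-n$. We have $q(\Sigma)\gtrsim\min\{1,\|\Sigma-\widehat\Sigma\|^2\}$ everywhere, and $q(\Sigma)\lesssim\|\Sigma-\widehat\Sigma\|^2$ near $\Sigma_0$. Split the integral into dyadic shells of $\|\Sigma-\Sigma_0\|$. ∎

We have $\Pi_T(S)=Z_T(S)/Z_T$, and the event in Lemma 2 has probability close to one when $C_0$ is large. It therefore suffices to estimate $V$.

If $\|\Sigma-\Sigma_0\|\le1$, then $L$ is bounded and $\theta$ lies in the compact set

$$\mathcal C=\{\theta:\Lambda\succeq\lambda_{\min}I,\ F_A\Lambda F_A^\top\preceq\Sigma_0+I\},$$

which contains $\theta_0$ in its interior. The prior is comparable to Lebesgue measure on this region. Define

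$$P_0=L_0L_0^\top,\qquad W=\Lambda_0-F_A\Lambda F_A^\top,\qquad P=P_0+W .$$

Then $\Sigma-\Sigma_0=(F_AL)(F_AL)^\top-P$. Since $\det F_A=1$,

$$V(\varepsilon,S)\asymp\int_{S\cap\mathcal C}\mu_\varepsilon(P)\,d\theta,\qquad
\mu_\varepsilon(P)=\operatorname{vol}\{L\in\mathbb R^{n\times m}:\|LL^\top-P\|\le\varepsilon\}. \tag{5}$$

**Lemma 3.** We have $\mu_\varepsilon(P)=0$ unless $P\succeq-\varepsilon I$, and

$$\mu_\varepsilon(P)\lesssim\varepsilon^{nm/2}\langle P/\varepsilon\rangle^{-\alpha}.$$

The reverse inequality holds if $P$ is within $\varepsilon/2$ of a positive semidefinite matrix $P'$ of rank at most $m$.

*Proof.* The first claim is immediate. For the others, take $k\le m$ and numbers $p_1,\dots,p_k\ge10n\eta$. Let $\mathcal E$ be the set of $L$ whose rows satisfy

$$|\ell_a^\top\ell_b-p_a\mathbf 1_{a=b}|\le\eta\quad(a\le k,\ b\le n),\qquad|\ell_b|^2\le(10n+1)\eta\quad(b>k).$$

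After normalization, the first $k$ rows have a Gram matrix with eigenvalues in $[1/2,3/2]$.

Integrate over the rows in order. The projection of $\ell_a$ on the span of the rows $\ell_b$ with $b\le\min\{a-1,k\}$ ranges over a parallelepiped of volume $\asymp\prod_b\eta/\sqrt{p_b}$. Its squared length there is at most $\eta/4$. For $a\le k$, the orthogonal component ranges over a spherical shell of volume $\asymp\eta\,p_a^{(m-a-1)/2}$. For $a>k$, it ranges over a ball of volume $\asymp\eta^{(m-k)/2}$. The total exponent of $p_a$ is $(m-a-1)/2-(n-a)/2=-\alpha$, and multiplying gives

$$\operatorname{vol}\mathcal E\asymp\eta^{nm/2}\prod_{a\le k}(\eta/p_a)^\alpha .$$

For the upper bound, diagonalize $P$, take $\eta=\varepsilon$, and let the $p_a$ be its eigenvalues that are at least $10n\eta$. If the set in (5) is nonempty, then $k\le m$ and that set is contained in $\mathcal E$. For the lower bound, do the same with $P'$ and $\eta=\varepsilon/(2n(10n+1))$. Then $\mathcal E$ is contained in the set in (5). ∎

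The next lemma separates the true confounders from the surplus factors. Let $p_1\ge\dots\ge p_n$ and $w_1\ge\dots\ge w_n$ be the singular values of $P$ and $W$. Since $P-W$ has rank $M$, Weyl's inequalities give

$$w_{a+2M}\le p_{a+M}\le w_a, \tag{6}$$

where singular values with index above $n$ are zero.

**Lemma 4.** The following hold uniformly over $\theta\in\mathcal C$.

1. $p_M\gtrsim1$, and $p_{M+a}\gtrsim w_a$ for $1\le a\le J$.
2. If $P\succeq-\varepsilon I$, then $W$ has at most $M$ eigenvalues below $-\varepsilon$, and $W\succeq-C(\varepsilon+w_J)I$.

*Proof.* The exposure block of $W$ is diagonal, and each column of $W$ has at most $\Delta$ nonzero entries in the exposure rows.

**Step 1 (Singular values).** Let $a\le J$ and $w_a>0$. Choose an $a\times a$ submatrix $W_{QQ'}$ with the largest absolute determinant. By the Cauchy–Binet formula this is $\gtrsim w_1\cdots w_a$, so the smallest singular value of $W_{QQ'}$ is $\gtrsim w_a$.

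Because $N\ge a\Delta+2M$, there are disjoint sets $R,R'$ of $M$ exposures with $W_{RQ'}=0$ and $W_{QR'}=0$. Then $W_{RR'}=0$ as well. Since $W_{QQ'}$ is nonsingular, $R\cap Q=R'\cap Q'=\emptyset$.

Consider the submatrix of $P$ with rows $R\cup Q$ and columns $R'\cup Q'$. Its corner $(P_0)_{RR'}=B_{0,R}B_{0,R'}^\top$ is invertible by Assumption 2. Since $P_0$ has rank $M$, the Schur complement of this corner is exactly $W_{QQ'}$. The elimination matrices depend only on $P_0$ and the index sets, so $p_{M+a}\gtrsim\min\{1,w_a\}\gtrsim w_a$. Taking $Q=Q'=\emptyset$ gives $p_M\gtrsim1$.

**Step 2 (Small rows).** We claim that at least $M$ exposure rows of $W$ have norm $\lesssim w_J$. Choose an entry $W_{u_1v_1}$ of largest absolute value in the exposure rows, and discard the at most $\Delta$ exposure rows that are nonzero in column $v_1$. Repeat on the remaining rows until $J$ entries have been chosen. At least $2M$ rows remain. If the remaining rows vanish at some stage, the claim holds.

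Otherwise, the matrix $(W_{u_av_b})_{a,b\le J}$ is triangular, and each diagonal entry is largest in absolute value in its row. Its smallest singular value is therefore $\gtrsim|W_{u_Jv_J}|$. Hence $|W_{u_Jv_J}|\lesssim w_J$, and this entry bounds all entries of the remaining rows.

**Step 3 (Negative eigenvalues).** The count in part 2 follows from $W\succeq-\varepsilon I-P_0$. Let $R$ index $M$ rows from Step 2. By Assumption 2, any unit vector $x$ can be altered on $R$ to give a bounded vector $\tilde x$ with $L_0^\top\tilde x=0$. Then

$$-\varepsilon|\tilde x|^2\le\tilde x^\top P\tilde x=\tilde x^\top W\tilde x=x^\top Wx+O(w_J).\qquad∎$$

Put $\Phi=\prod_{a>M}(1+p_a/\varepsilon)$. By Lemma 4, $\langle P/\varepsilon\rangle\asymp\varepsilon^{-M}\Phi$. With $\nu$ as in (2), Lemma 3 and (5) give

$$V(\varepsilon,S)\lesssim\varepsilon^{\nu-d}\int_{S\cap\mathcal C\cap\{P\succeq-\varepsilon I\}}\Phi^{-\alpha}\,d\theta . \tag{7}$$

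The reverse inequality holds when the integral is restricted to those $\theta$ for which $P$ is within $\varepsilon/2$ of a positive semidefinite matrix of rank at most $m$. Restricting it to a ball of radius $c\varepsilon$ around $\theta_0$ gives

$$V(\varepsilon)\gtrsim\varepsilon^\nu . \tag{8}$$

### Proof of Theorems 1 and 2

**Step 1 (Linearization).** The outcome block of $W$ contains $-A\Lambda_DA^\top$, so $W$ need not lie in $\mathcal S_G$. A congruence removes this term. It is suggested by the parametrization of block contractions (Davis et al., 1982). With $\Xi=-\Lambda_D^{1/2}(\Lambda_{0,D}^{1/2}+\Lambda_D^{1/2})^{-1}$, multiplication gives

$$X:=F_{A\Xi}WF_{A\Xi}^\top=
\begin{pmatrix}\Lambda_{0,D}-\Lambda_D&-(\Lambda_{0,D}\Lambda_D)^{1/2}A^\top\\
-A(\Lambda_{0,D}\Lambda_D)^{1/2}&\Lambda_{0,Y}-\Lambda_Y\end{pmatrix}\in\mathcal S_G .$$

The map $\theta\mapsto X$ is a diffeomorphism onto its image, with Jacobian $\asymp1$ on $\mathcal C$. Near $\theta_0$ we have $W=X+O(\|X\|^2)$. The matrix $F_{A\Xi}$ and its inverse are bounded, so the ordered eigenvalues of $X$ and $W$ have the same signs and comparable sizes.

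**Step 2 (Contraction).** Suppose that $(\alpha_0,\kappa)$ is admissible and

$$(\alpha-\alpha_0)J>2M\alpha_0+\kappa . \tag{9}$$

Choose $\beta\in(\alpha_0,\alpha)$ and $\gamma\in(0,1)$ with $(\alpha-\beta)(J-\gamma)>2M\beta+\kappa$. Put $\delta=\gamma(\alpha-\beta)$ and $\tau=1+w_J/\varepsilon$. Bounding $p_{M+a}$ by Lemma 4(1) for $a\le J$ and by (6) for $a>J$, we obtain

$$\Phi\gtrsim\langle W/\varepsilon\rangle\,\tau^{-2M}\qquad\text{and}\qquad\Phi\gtrsim(1+w_1/\varepsilon)^\gamma\,\tau^{J-\gamma}.$$

Apply the first bound to $\Phi^{-\beta}$ and the second to $\Phi^{-(\alpha-\beta)}$. On $\{\|A\|\ge r\}$ we have $w_1\gtrsim r$, so

$$\Phi^{-\alpha}\lesssim\langle X/\varepsilon\rangle^{-\beta}\,\tau^{2M\beta-(\alpha-\beta)(J-\gamma)}\,(1+r/\varepsilon)^{-\delta}.$$

On the part of the domain of (7) where $2^k\le\tau<2^{k+1}$, Lemma 4(2) gives $X/(C\varepsilon)\in\mathcal K(2^{k+1})$. The integral of $\langle X/\varepsilon\rangle^{-\beta}$ over this part is therefore $O(\varepsilon^d2^{k\kappa})$. The resulting series in $k$ converges, and

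$$V(\varepsilon,\{\|A\|\ge r\})\lesssim\varepsilon^\nu(1+r/\varepsilon)^{-\delta}\qquad(r\ge0).$$

Together with (8) and Lemma 2, this gives $Z_T\asymp_PT^{-\nu/2}$ and, uniformly in $x\ge1$,

$$\Pi_T\big(\|A\|\ge x/\sqrt T\big)=O_P(x^{-\delta})+o_P(1).$$

By Lemma 1(1), this proves Theorem 1(1).

Now suppose $\alpha>a(G)$ in Theorem 2. For a forest, $2\alpha$ and $2a(G)$ are integers, so $\alpha-a(G)\ge1/2$. Then (9) holds for the pair in Lemma 1(2).

For $s$-clustered networks, $a(G)$ takes finitely many values, because there are finitely many graphs on a cluster. Hence $\alpha-a(G)$ is bounded below by a positive constant depending only on $s$. Since $\Delta\le s$, condition (9) holds for the pair in Lemma 1(3) once $N\ge N_0(M,s)$.

**Step 3 (Mass near the true effects).** Let $\alpha\ge3/2$ and $J>4M$, and fix $x$. On $\{\|A\|\le x\varepsilon\}$, the off-diagonal entries of $X/\varepsilon$ are bounded, so $\langle X/\varepsilon\rangle\asymp\prod_u(1+|X_{uu}|/\varepsilon)$. The integral of $\langle X/\varepsilon\rangle^{-\beta}$ over this set is thus $O(\varepsilon^d)$ for every $\beta>1$.

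Condition (9) holds with $(\alpha_0,\kappa)=(1,0)$. Repeating Step 2 on this set gives, with a constant depending on $x$,

$$V(\varepsilon,\{\|A\|\le x\varepsilon\})\lesssim\varepsilon^\nu . \tag{10}$$

**Step 4 (Mass away from the true effects).** Suppose in addition that $G$ has a subgraph $H$ on at most $m-M$ vertices with $\alpha\le a(H)$. Fix $\rho>1$. Consider those $\theta$ for which the coordinates of $X$ belonging to $H$ form $\varepsilon\Omega$, with $I\preceq\Omega\preceq\rho I$, and all other coordinates are at most $\varepsilon/(4n)$ in absolute value.

Pad $\Omega$ with zeros. For small $\varepsilon$, the matrix $P$ is within $\varepsilon/2$ of $P_0+\varepsilon\Omega$, which is positive semidefinite of rank at most $m$. By (6), $\Phi$ is at most a constant times the determinant of the unpadded $\Omega$. The reverse form of (7) gives

$$\liminf_{\varepsilon\to0}\varepsilon^{-\nu}V(\varepsilon)\gtrsim\int_{\Omega\in\mathcal S_H,\ I\preceq\Omega\preceq\rho I}(\det\Omega)^{-\alpha}\,d\Omega,$$

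with a constant independent of $\rho$. Since $\mathcal I_H(\alpha)=\infty$, letting $\rho\to\infty$ shows that $\varepsilon^{-\nu}V(\varepsilon)\to\infty$. By (10) and Lemma 2, the posterior misses the parametric rate.

The rank condition of Theorem 1(2) says that $\alpha\le\max\{2,1+\Delta/2\}$. Take $H$ to be an edge or a star with $\Delta$ leaves. It has at most $\Delta+1$ vertices, and $\Delta+1\le m-M$ because $J>4M$. This also covers forests in Theorem 2.

For an $s$-clustered network with $\alpha\le a(G)\le s+1$, take $H$ to be a cluster with $a(H)=a(G)$. Then $2s\le m-M$ and $J>4M$ once $N_0$ is large enough. The negative claims are now proved for $\alpha\ge3/2$.

**Step 5 (The remaining ranks).** Let $\alpha\le1$, that is, $m\ge n-1$. For fixed $A$, the matrix $P$ is boundedly congruent to $\widetilde P=F_{-A}\Sigma_0F_{-A}^\top-\Lambda$. If $P\succeq-\varepsilon I$, then for a suitable $C$ we have $\widetilde P+C\varepsilon I\succeq\varepsilon I$ and

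$$\varepsilon^n\langle P/\varepsilon\rangle\asymp\det(\widetilde P+C\varepsilon I).$$

This determinant is the product of the $n$ pivots of Gaussian elimination, which are bounded above and at least $\varepsilon$. The map from $\Lambda$ to the pivots is triangular with Jacobian $\pm1$. Since $nm/2+n\alpha=n(n+1)/2$ and $\alpha\le1$, Lemma 3 gives

$$V(\varepsilon,\{\|A\|\le r\})\lesssim\varepsilon^{n(n+1)/2}\,r^{|E|}\log^n(2/\varepsilon).$$

For a lower bound on $V(\varepsilon)$, move a small part of $n-1-M$ suitably chosen noise variances into the loadings. This gives an interior parameter with $A=0$, $\Sigma=\Sigma_0$ and $\operatorname{rank}L=n-1$. Let $q$ span $\ker L^\top$. Variations of $L$ produce every symmetric matrix $\dot\Sigma$ with $q^\top\dot\Sigma q=0$, and variations of $\Lambda$ supply the remaining direction. The parametrization is a submersion at this point, so $V(\varepsilon)\gtrsim\varepsilon^{n(n+1)/2}$.

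Lemma 2 now gives $\Pi_T(\|A\|\le x/\sqrt T)=O_P(T^{-|E|/2}\log^nT)$, which tends to zero. ∎

### Proof of Theorem 3

Here $W$ is block diagonal, with one $2\times2$ block $W_j$ for each site, and $\theta\mapsto W$ is a diffeomorphism with Jacobian $\asymp1$ on $\mathcal C$. Let $\sigma_{j1}\ge\sigma_{j2}$ be the singular values of $W_j$, and put $x_j=1+\sigma_{j1}/\varepsilon$ and $y_j=1+\sigma_{j2}/\varepsilon$. Let $u_j=(\cos\varphi_j,\sin\varphi_j)^\top$ be the eigenvector belonging to $\sigma_{j2}$. After summing over the signs of the eigenvalues,

$$dW_j\lesssim\varepsilon^3x_j\,dx_j\,dy_j\,d\varphi_j .$$

**Step 1 (A sharper bound on $\Phi$).** Choose seven disjoint groups of $M$ sites, indexed by $g\in\mathbb Z/7\mathbb Z$. Let $L_{0,j}$ consist of the two rows of $L_0$ at site $j$. Let $f_g$ be the determinant with rows $u_j^\top L_{0,j}$, for $j$ in group $g$.

Work in the eigenbasis of $W$, and let $R_g$ be the set of coordinates $u_j$ in group $g$. Let $Q$ consist of the coordinates outside $R_g\cup R_{g+1}$ whose eigenvalue is at least $\varepsilon$ in absolute value. By the Schur complement calculation in Lemma 4, the minor of $P$ with rows $R_g\cup Q$ and columns $R_{g+1}\cup Q$ equals $f_gf_{g+1}$ times the product of the eigenvalues in $Q$. Its absolute value is at most $p_1\cdots p_{M+|Q|}\lesssim\varepsilon^{|Q|}\Phi$. Hence

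$$\Phi\gtrsim|f_gf_{g+1}|\prod_jx_j\prod_{j\text{ outside groups }g,\,g+1}y_j .$$

Taking the geometric mean over $g$ gives

$$\Phi\gtrsim\prod_g|f_g|^{2/7}\prod_jx_jy_j^{5/7}. \tag{11}$$

**Step 2 (Upper bounds).** For $0<q<1$, we have $\int_0^{2\pi}|a\cos\varphi+b\sin\varphi|^{-q}d\varphi\lesssim|a|^{-q}$. The determinant $f_g$ is linear in each $u_j$, and by Assumption 2 it is nonzero when all the angles vanish. Applying the inequality one angle at a time shows that $|f_g|^{-q}$ is integrable.

Put $\beta=\min\{\alpha,5/2\}$. Since $\alpha\ge3/2$, we have $2\beta/7<1<5\beta/7$. Apply (11) to $\Phi^{-\beta}$, and apply $\Phi\gtrsim x_*:=\max_jx_j$, from Lemma 4, to $\Phi^{\beta-\alpha}$. The integrals over $y$ and $\varphi$ in (7) converge, leaving

$$V(\varepsilon,\{\|A\|\ge r\})\lesssim\varepsilon^\nu\int_{[1,C/\varepsilon]^N}\mathbf 1\{x_*\ge cr/\varepsilon\}\,x_*^{\beta-\alpha}\prod_jx_j^{1-\beta}\,dx .$$

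For $0<r\le r_0$, this gives upper bounds of the following orders.

| | $\varepsilon^{-\nu}V(\varepsilon)$ | $\varepsilon^{-\nu}V(\varepsilon,\{\lvert A_{ii}\rvert>r\})$ |
|---|---|---|
| $\alpha\ge5/2$ | $1$ | $(r/\varepsilon)^{2-\alpha}$ |
| $\alpha=2$ | $\log^N(2/\varepsilon)$ | $\log^{N-1}(2/\varepsilon)\,\log(1/r)$ |
| $\alpha=3/2$ | $\varepsilon^{-N/2}$ | $\varepsilon^{-N/2}$ |

**Step 3 (Lower bounds).** Call a block *active* if one of its eigenvalues lies in $[\varepsilon,c]$ and the other in $[0,\varepsilon/2]$. Here $c$ is small enough that $\|W\|\le c$ corresponds to a point of $\mathcal C$. On an active block, $dW_j\asymp\varepsilon^3x_j\,dx_j\,dy_j\,d\varphi_j$.

If $\alpha\ge5/2$, make block $i$ active and require $\|W_j\|\le\varepsilon/2$ for $j\ne i$. If $\alpha\le2$, make all blocks active. Then $P$ is within $\varepsilon/2$ of a positive semidefinite matrix of rank at most $M+1$ or $M+N$, respectively. In both cases this rank is at most $m$.

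By (6), $\Phi\lesssim\prod_jx_j$. In the reverse form of (7), each active block therefore contributes a factor of order $\int_2^{c/\varepsilon}x^{1-\alpha}dx$. This matches the first column of the table.

The off-diagonal entry of $W_i$ is $-A_{ii}(\Lambda_D)_{ii}$. To ensure $|A_{ii}|>r$, restrict $\varphi_i$ to $[\pi/8,3\pi/8]$ and $x_i$ to $[Cr/\varepsilon,c/\varepsilon]$. If $r_0$ is small and $\varepsilon\le r\le r_0$, this matches the second column.

**Step 4 (Posterior probabilities).** By Lemma 2, the same orders hold in probability for $Z_T$ and $Z_T(\{|A_{ii}|>r\})$, uniformly in $r$, with $\varepsilon=T^{-1/2}$. Taking their ratio and using $\alpha-2=(2N-m-3)/2$ gives the result. ∎
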